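# A short proof of the validity of randomized $p$-values for composite null hypotheses in discrete models

Claude

*Autonomous unpublished manuscript*

**Abstract.** One-sided $p$-values can be conservative because the test statistic is discrete, or because the true parameter lies in the interior of the null hypothesis. Ochieng, Hoang and Dickhaus (2022) addressed both effects by single-stage and two-stage randomization. Their main theorem states that, in a one-parameter exponential family, these two randomized $p$-values and the two $p$-values on which they are built are all valid. We give a short, self-contained proof of this theorem. All four $p$-values have a common form, and one pointwise inequality of Neyman–Pearson type shows that every $p$-value of this form is valid. The argument needs no stochastic orders, no convexity, and no formula for the distribution of a $p$-value in the interior of the null hypothesis. It applies to discrete and non-discrete statistics alike.

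**Keywords:** Conservative tests; exponential family; monotone likelihood ratio; Neyman–Pearson lemma; randomized tests.

## 1 INTRODUCTION

Genetic association studies and other large investigations with count data produce many $p$-values at once. Some of the methods applied to them, such as the estimator of Schweder and Spjøtvoll (1982) for the proportion of true null hypotheses, work best when the null $p$-values are nearly uniform. Discrete statistics and composite null hypotheses both spoil uniformity. Randomization can bring the $p$-values closer to uniformity, but one must then show that the type I error is still controlled. For the procedures of Ochieng, Hoang and Dickhaus (2022), this is the content of their main theorem, which we reprove here.

### 1.1 Related work

Breaking ties with an auxiliary uniform variable goes back at least to Tocher (1950). Dickhaus et al. (2012) used it in multiple testing, and Habiger and Rudra (2026) give a recent account. For composite null hypotheses, Dickhaus (2013) and Hoang and Dickhaus (2022) proposed to replace a large $p$-value by a uniform variable and to rescale a small one.

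Hoang and Dickhaus (2022, Theorem 1) showed, for continuous statistics, that this operation preserves validity if the original $p$-value has a convex cumulative distribution function (CDF) under the null. Zhao, Small and Su (2019, Proposition 2) obtained such convexity in exponential families by differentiating the CDF, and related it to Whitt (1980). Ellis, Pecanka and Goeman (2020) worked under a similar condition and noted that discrete $p$-values typically violate it.

Ochieng et al. (2022, Section 3.4) treated discrete models in four steps, one for each $p$-value. Their proof uses an auxiliary lemma on the reverse hazard rate order, the fact that this order follows from the likelihood ratio order, the criterion of Hoang and Dickhaus, and an interpolation between support points.

Lei and Fithian (2018, Appendix B.1) and Sood (2024) studied the tie-broken $p$-value under monotone likelihood ratios. Sood showed that its null density is non-decreasing, and that it can therefore be corrected for any known selection rule. His result and the convexity criterion give the shortest earlier route to the two-stage case that we know of.

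### 1.2 Main contributions

We prove the whole theorem with one argument. Each of the four $p$-values is a rescaled $p$-value on some event $B$ and an independent uniform variable outside $B$. We compare the one-sided test with the test that rejects with probability $t$ whenever $B$ occurs. This comparison works for every event $B$, so nothing has to be known about the shape of $B$ or about the support of the statistic.

The tools are classical. Part (i) of Lemma 3.1 is the randomized probability integral transform (see Rüschendorf, 2009). Part (ii) is an instance of the fact that the one-sided test minimizes the rejection probability inside the null hypothesis among tests of the same size at the boundary (Lehmann and Romano, 2005, Theorem 3.4.1). Its proof is the sign argument of Neyman and Pearson (1933). What we add is the choice of the competing test and the observation that it settles all four cases together. Both parts of the lemma are proved in full, and no cited result enters the proofs.

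### 1.3 Overview of the remaining sections

Section 2 fixes the model. Section 3 recalls the four $p$-values and contains the proof. Section 4 considers binomial data, and Section 5 compares the proof with the earlier arguments.

## 2 GENERAL PRELIMINARIES

Let $\mathbf X=(X_1,\dots,X_n)^\top$ have independent components with common density $\exp\{\theta h(x)-\psi(\theta)\}$ with respect to some measure, where $\theta\in\Theta\subseteq\mathbb R$. The natural sufficient statistic is $T=\sum_{i=1}^n h(X_i)$. For a given $\theta^*\in\Theta$, the test problem is

$$H:\theta\le\theta^*\qquad\text{versus}\qquad K:\theta>\theta^*.$$

Let $U$ and $\tilde U$ be uniform on $[0,1]$, with $\mathbf X$, $U$ and $\tilde U$ independent. We write $\mathbb P_\theta$ for their joint distribution, and $\mathbb P_*$ and $\mathbb E_*$ for probability and expectation under $\theta^*$. A $p$-value $R$ is *valid* if $\mathbb P_\theta(R\le t)\le t$ for all $\theta\le\theta^*$ and all $t\in[0,1]$. By monotonicity in $t$, it suffices to check this for $t\in(0,1)$.

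We use only one property of the model. For $\theta\le\theta^*$,

$$\frac{d\mathbb P_\theta}{d\mathbb P_*}=\ell(T)\quad\text{with a non-increasing function }\ell:\mathbb R\to[0,\infty).\tag{1}$$

Indeed, $\ell(x)=\exp\{(\theta-\theta^*)x-n\psi(\theta)+n\psi(\theta^*)\}$.

Finally, put $S(x)=\mathbb P_*(T>x)$ and $m(x)=\mathbb P_*(T=x)$. The left limit of $S$ at $x$ is $S(x-)=S(x)+m(x)=\mathbb P_*(T\ge x)$.

## 3 RANDOMIZATION PROCEDURES

The following definitions are those of Ochieng et al. (2022). Throughout, $c\in[0,1]$ is a constant.

### 3.1 Single-stage randomization

The $p$-value based on the least favorable configuration (LFC) $\theta^*$ is $P^{LFC}=S(T-)$. With $c^*=\mathbb P_*(P^{LFC}<c)$, its single-stage randomization is

$$P^{rand1}=\begin{cases}P^{LFC}/c^*, & P^{LFC}<c,\\ \tilde U, & P^{LFC}\ge c.\end{cases}$$

Ochieng et al. write $U$ in place of $\tilde U$ here, which gives the same distribution. If $c^*=0$, then by (1) the first case has probability zero under $H$, and the value assigned there is immaterial.

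### 3.2 Two-stage randomization

The first stage breaks ties and gives the $p$-value of the uniformly most powerful (UMP) test,

$$P_T^{rand}=S(T)+U\,m(T).$$

For discrete data, $S(T)$ and $m(T)$ are the two sums in the original definition. Note that

$$S(T)\le P_T^{rand}\le S(T-)=P^{LFC}.\tag{2}$$

The second stage gives

$$P^{rand2}=\begin{cases}P_T^{rand}/c, & P_T^{rand}<c,\\ \tilde U, & P_T^{rand}\ge c.\end{cases}$$

For $c=0$, both $P^{rand1}$ and $P^{rand2}$ equal $\tilde U$.

### 3.3 Properties of the four $p$-values

We begin with a lemma on the UMP $p$-value.

**Lemma 3.1.**

(i) *Under $\mathbb P_*$, $P_T^{rand}$ is uniformly distributed on $[0,1]$.*

(ii) *Let $B$ be any event with $b=\mathbb P_*(B)>0$. Then, for all $\theta\le\theta^*$ and $t\in(0,1)$,*

$$\mathbb P_\theta\big(P_T^{rand}\le tb\big)\le t\,\mathbb P_\theta(B).$$

*Proof.* (i) Let $s\in(0,1)$ and $A=\{P_T^{rand}\le s\}$. Since $S$ is right-continuous and decreases from $1$ to $0$, there is a smallest real $y$ with $S(y)\le s$. It satisfies $0\le s-S(y)\le m(y)$.

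By (2), $T>y$ implies $P_T^{rand}\le S(y)\le s$, and $T<y$ implies $P_T^{rand}\ge S(T)>s$. Hence

$$\{T>y\}\subseteq A\subseteq\{T\ge y\}.\tag{3}$$

On $\{T=y\}$, the event $A$ occurs exactly when $U\,m(y)\le s-S(y)$. Thus $\mathbb P_*(A\cap\{T=y\})=s-S(y)$, also when $m(y)=0$. Adding $\mathbb P_*(T>y)=S(y)$ gives $\mathbb P_*(A)=s$.

(ii) Take $s=tb$ above, and put $D=\mathbf 1_A-t\mathbf 1_B$. By (1) and (3), we have $D\ge0$ and $\ell(T)\le\ell(y)$ on $A$, while $D\le0$ and $\ell(T)\ge\ell(y)$ outside $A$. So $\ell(T)D\le\ell(y)D$ everywhere, and

$$\mathbb P_\theta(A)-t\,\mathbb P_\theta(B)=\mathbb E_*[\ell(T)D]\le\ell(y)\,\mathbb E_*[D]=\ell(y)(tb-tb)=0.\qquad\square$$

The main theorem now follows.

**Theorem 3.2 (Ochieng, Hoang and Dickhaus, 2022).** *In the model of Section 2, the $p$-values $P^{LFC}$, $P^{rand1}$, $P_T^{rand}$ and $P^{rand2}$ are valid for every $c\in[0,1]$.*

*Proof.* Each of the four $p$-values has the form

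$$R=\begin{cases}Q/b & \text{on }B,\\ \tilde U & \text{on }B^{\mathsf c},\end{cases}\tag{4}$$

where $B$ is determined by $(\mathbf X,U)$, $b=\mathbb P_*(B)$, and $Q\ge P_T^{rand}$. The choices are listed below. The inequality $Q\ge P_T^{rand}$ holds by (2), and the value of $b$ in the last row comes from Lemma 3.1(i).

| $R$ | $Q$ | $B$ | $b$ |
|---|---|---|---|
| $P^{LFC}$ | $P^{LFC}$ | sure event | $1$ |
| $P^{rand1}$ | $P^{LFC}$ | $\{P^{LFC}<c\}$ | $c^*$ |
| $P_T^{rand}$ | $P_T^{rand}$ | sure event | $1$ |
| $P^{rand2}$ | $P_T^{rand}$ | $\{P_T^{rand}<c\}$ | $c$ |

Let $\theta\le\theta^*$ and $t\in(0,1)$. If $b=0$, then $\mathbb P_\theta(B)=0$ by (1), so $R=\tilde U$ almost surely. If $b>0$, the independence of $\tilde U$ and $B$, together with Lemma 3.1(ii), gives

$$\mathbb P_\theta(R\le t)\le t\,\mathbb P_\theta(B^{\mathsf c})+\mathbb P_\theta\big(P_T^{rand}\le tb\big)\le t\,\mathbb P_\theta(B^{\mathsf c})+t\,\mathbb P_\theta(B)=t.\qquad\square$$

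## 4 APPLICATION TO THE BINOMIAL MODEL

Let the $X_i$ be Bernoulli variables with success probability $\pi\in(0,1)$, and let $T$ count the successes. The natural parameter $\theta=\log\{\pi/(1-\pi)\}$ increases with $\pi$. Theorem 3.2 therefore covers the hypothesis $\pi\le\pi^*$, for every $n$ and $c$.

The smallest case already shows why the divisor in (4) is $\mathbb P_*(B)$ and not the threshold $c$.

**Example 4.1.** Let $n=1$, $\pi^*=1/2$ and $c=3/4$. Then $P^{LFC}$ equals $1/2$ after a success and $1$ after a failure, so $c^*=1/2$. Dividing by $c$ instead of $c^*$ would give a variable $R'$ with

$$\mathbb P_*(R'\le 2/3)=\tfrac12+\tfrac12\cdot\tfrac23=\tfrac56>\tfrac23.$$

So the continuous theory cannot be applied to $P^{LFC}$ as it stands. In the form (4), the single-stage and two-stage procedures obey the same rule: both divide by $\mathbb P_*(B)$, which in the two-stage case happens to equal $c$.

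## 5 DISCUSSION

The proof consists of the usual calibration of the UMP test, the pointwise inequality $\ell(T)D\le\ell(y)D$, and a split according to $B$. The calibration and the split also appear in the earlier arguments described in Section 1.1, so the simplification lies in the middle step.

At that step, Ochieng et al. (2022) establish a reverse hazard rate ordering for $P^{LFC}$ and transfer it to $P_T^{rand}$ by interpolation. The route through Sood (2024) and Hoang and Dickhaus (2022) first determines the distribution of $P_T^{rand}$ for $\theta<\theta^*$, shows that its density is monotone, and then uses convexity of the CDF. It still needs a further argument for $P^{rand1}$, relating $\{P^{LFC}<c\}$ to a sublevel set of $P_T^{rand}$. Here, all of these steps are replaced by checking the sign of $D$ on $A$ and on its complement.

The proof also gives more than Theorem 3.2 states. Since only (1) was used, the theorem holds in every model satisfying this monotone likelihood ratio condition, whether or not the observations are independent or discrete. Moreover, every $p$-value of the form (4) is valid, for any event $B$ determined by $(\mathbf X,U)$. Finally, Lemma 3.1(ii) shows that $Q/b$ is valid conditionally on $B$ whenever $\mathbb P_\theta(B)>0$. For $B=\{Q\le\tau\}$, this recovers the conditional validity statements that Ochieng et al. prove as intermediate steps. For events determined by $P_T^{rand}$, this conditional validity also follows from Sood (2024, Theorem 1 and Example 3).
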